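# Identifying Correlated LLM Annotators from Their Votes Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the accuracies of correlated large language model (LLM) annotators can be recovered from their votes. Bouyamourn and Spirling identify the correlated Dawid–Skene model using ground truth labels, reliable raters, or a model of the items. We show that the model is identified without any of these. First, with five or more binary raters, the votes determine the prevalence, all accuracies and an unrestricted correlation matrix, up to the names of the classes, outside a closed set of measure zero. Six raters suffice when each class has its own correlation matrix. Second, both thresholds are sharp: with fewer raters, identification fails on an open set. Third, for large panels with one correlation matrix, we replace "almost every parameter" by explicit inequalities. In the identified cases, maximum likelihood is asymptotically normal and gives valid confidence intervals for the classification probabilities. The almost-everywhere identification result extends to ordinal votes.

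## 1 Introduction

Researchers increasingly label documents with a panel of LLMs. The errors of such panels are strongly correlated [10, 11], and accuracy estimates that ignore the correlation can be badly inflated [13]. Agreement may reflect accuracy or dependence, and the analyst has to tell the two apart.

Bouyamourn and Spirling [4] add a latent correlation matrix to the model of Dawid and Skene [8]. Their Theorem 1 gives consistent estimates along any of three paths. The first uses a growing set of true labels. The second requires that every leave-one-out majority be correct, or else that the raters be conditionally independent, better than chance on average, and growing in number. The third uses a consistent model of the label given document features. They argue that the analyst must adopt one of the three.

We show that, within their model, five raters make all three unnecessary for almost every parameter. Their estimator of the correlations uses the agreement rates of pairs. The agreement patterns of larger groups hold enough further information to separate accuracy from dependence.

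The model is also known in diagnostic testing, with one-factor correlations [15] and with general ones [17, 19]. Its identification is usually assessed by counting parameters, by Jacobian calculations of the kind in [9], or by simulation [7]. None of these excludes a second solution elsewhere in the parameter space. The closest global results assume conditionally independent raters or blocks of raters [2, 5], or at least one continuous or count measurement [12]. Recent work on LLM judges represents dependence through Ising couplings [3] or shared confounders [20]. To our knowledge, no global identification theorem was available for binary probit votes with unrestricted correlations, for any number of raters.

We find the exact number of raters needed. It is one more than parameter counting and the Jacobian suggest. In particular, the five-test model with class-specific correlations studied in [7] is locally identified almost everywhere, but fails to be globally identified on an open set.

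Appendix A contains the proofs, and Appendix B treats ordinal votes.

## 2 Problem Setup: Identification without outside information

### 2.1 The correlated Dawid–Skene model

There are $I$ independent items and $K$ raters. An item has an unobserved label $c\sim\text{Bernoulli}(\pi)$, and rater $j$ votes

$$y_j=\mathbf 1[\mu_{c,j}+G_j>0],\qquad G\mid c\sim\mathcal N(0,R_c).$$

Here $R_c$ is a positive definite correlation matrix. In terms of the sensitivity $\alpha_j$ and specificity $\gamma_j$, the means are

$$a_j:=\mu_{1,j}=\Phi^{-1}(\alpha_j),\qquad b_j:=\mu_{0,j}=\Phi^{-1}(1-\gamma_j).$$

The **shared** model, which is that of [4], has $R_1=R_0=R=(\rho_{jk})$. The **class-specific** model leaves $R_1$ and $R_0$ unrelated.

Let $\Theta$ be the open convex set of parameters $\theta$, with $\pi,\alpha_j,\gamma_j\in(0,1)$. Its compact closure $\bar\Theta$ also allows the values $0$ and $1$ and singular matrices. Write $P(\theta)$ for the law of the votes. The map $P$ is real analytic on $\Theta$ and continuous on $\bar\Theta$. Exchanging the names of the classes gives the *swap* $\theta^*$, which has the same law.

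**Definition.** *A parameter $\theta\in\Theta$ is* regular *if the derivative $DP(\theta)$ is injective. It is* regularly identified *if, in addition, $\theta$ and $\theta^*$ are the only points of $\bar\Theta$ with law $P(\theta)$.*

### 2.2 Assumptions on the panel

No method can distinguish $\theta$ from $\theta^*$, so estimation needs a rule for naming the classes.

**Assumption 1** (Orientation). $\sum_j(\alpha_j+\gamma_j-1)>0$.

The next assumption is used only for large panels. Let $d_j=a_j-b_j$.

**Assumption 2** (Many informative raters, with constants $\delta$ and $M$). *The model is shared, $\pi$ and all $\alpha_j,\gamma_j$ lie in $[\delta,1-\delta]$, and all $\rho_{jk}\le1-\delta$. For each rater $j$, at least $M$ other raters $k$ satisfy*

$$|d_k|\ge\delta\qquad\text{and}\qquad|d_k-\rho_{jk}d_j|\ge\delta .$$

The first inequality says that rater $k$ responds to the label. The second says that this response is not fully explained by the latent utility of rater $j$. For example, equally accurate, informative raters satisfy both for some $\delta$, under any correlations bounded away from one.

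Regularity requires some condition of the second kind. If $d_k=\rho_{jk}d_j$ for every $k\ne j$, conditioning on $G_j$ shows that $\partial P/\partial a_j$ and $\partial P/\partial b_j$ are proportional, however large $K$ is.

## 3 The Correlated Dawid–Skene Model Without Labels

### 3.1 Estimating parameters

Single and pairwise vote rates supply $K+\binom K2$ numbers, while the shared model has $1+2K+\binom K2$ parameters. We therefore use whole vote patterns. Let $\hat\theta$ maximize the likelihood over the points of $\bar\Theta$ with $\sum_j(\alpha_j+\gamma_j-1)\ge0$.

As in [4], Bayes' rule then gives a classification probability $\hat p_i$ for each item. The rater residuals are $y_{ij}-\hat p_i$, and an item is flagged when $\sqrt{\hat p_i(1-\hat p_i)}$ exceeds a chosen threshold.

### 3.2 Identification from the votes

**Theorem 1** (Identification, informal statement).

*(i) Almost every parameter is regularly identified when $K\ge5$ in the shared model, and when $K\ge6$ in the class-specific model.*

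*(ii) Neither threshold can be lowered.*

*(iii) Every parameter satisfying Assumption 2 is regularly identified, once $M$ exceeds a constant depending only on $\delta$.*

*(iv) At a regularly identified parameter satisfying Assumption 1, the estimates and classification probabilities are asymptotically normal at rate $\sqrt I$, with $K$ fixed.*

The formal statement is in Appendix A.5. Part (i) rests on the following idea. Four raters identify the shared model locally. Given a fifth, we can leave out each rater in turn, which forces any second solution to alter each correlation separately. The form of the normal density rules out such an alteration. Casarotti and Mella [6] also pass from local to global identification, for secant varieties, by varying the number of mixture components. Our model is not algebraic, and we vary the raters.

Part (iii) matters because natural designs, such as equicorrelated panels, have measure zero. It gives exact identification for a finite dependent panel. By comparison, the conditional independence path of [4] removes its bias only as $K\to\infty$.

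Theorem 1 relies on the probit form of the dependence, whereas the accuracy estimators of [4] do not. Latent class estimates can be sensitive to that form [1], so the three paths remain useful when it is in doubt or the panel is small.

## 4 Conclusion

In the correlated Dawid–Skene model, accuracy and dependence can be distinguished from the votes alone. For almost every parameter to be identified, five raters are necessary and sufficient, or six if the dependence varies with the class. Two quantitative questions remain. Our proof gives no numerical value for the constant in part (iii), and we do not claim that the ordinal thresholds of Appendix B are sharp.

## A Proofs

For a set $S$ of raters, let $\Phi_S(t;R)$ and $\phi_S(t;R)$ be the distribution function and density of the coordinates in $S$ of a $\mathcal N(0,R)$ vector. The law $P(\theta)$ is linearly equivalent to the moments

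$$m_S=E\prod_{j\in S}y_j=\pi\,\Phi_S(a;R_1)+(1-\pi)\,\Phi_S(b;R_0).$$

Plackett's identity [14] states that

$$\frac{\partial\Phi_S}{\partial\rho_{jk}}=\frac{\partial^2\Phi_S}{\partial t_j\,\partial t_k}\qquad(j,k\in S,\ j\ne k).\tag{1}$$

In particular, $m_{\{j,k\}}$ has positive derivative in $\rho_{jk}$. We also use the fact that a nonzero analytic function on a connected open set vanishes only on a null set. A tilde marks a competing parameter.

### A.1 Local identification

Let $K_0=4$ in the shared model and $K_0=5$ in the class-specific model.

**Lemma 1** (Rank). *If $K\ge K_0$, almost every parameter is regular.*

*Proof.* A parameter is regular if all its restrictions to $K_0$ raters are. By analyticity, it suffices to find one regular point with $K=K_0$.

Set all correlations to zero and give every rater the means $a>b$. Let $A=(1-\Phi(a),\Phi(a))$ and $B=(1-\Phi(b),\Phi(b))$. Their derivatives in $a$ and $b$ satisfy

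$$A'=u(A-B),\quad A''=-aA',\qquad B'=v(A-B),\quad B''=-bB',\tag{2}$$

where $u=\phi(a)/(\Phi(a)-\Phi(b))$ and $v=\phi(b)/(\Phi(a)-\Phi(b))$.

Words of length $K$ in $A$ and $B$, read as tensor products, form a basis for the signed measures on vote patterns. Call a word *near-constant* if it differs from a constant word in at most one place. The derivatives of $P$ in $\pi$, $a_j$ and $b_j$ involve only near-constant words. They are independent, since each derivative in a mean contains a nonconstant word that the others do not. It remains to show that the correlation derivatives are independent after near-constant words are deleted.

By (1), differentiating a class law in the correlation of a pair $e$ differentiates the two letters in $e$. Let $W_e$ have $B$ on $e$ and $A$ elsewhere, and let $\bar W_e$ be the opposite word. After the deletion, class 1 contributes $\pi u^2W_e$ and class 0 contributes $(1-\pi)v^2\bar W_e$.

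For five raters these twenty words are distinct, which settles the class-specific case. For four raters $\bar W_e=W_{e^c}$, so in the shared model each split $\{e,e^c\}$ gives a block

$$\begin{pmatrix}\pi u^2&(1-\pi)v^2\\(1-\pi)v^2&\pi u^2\end{pmatrix}.\tag{3}$$

This is nonsingular whenever $\pi u^2\ne(1-\pi)v^2$. □

### A.2 From local to global identification

**Lemma 2** (Null sets). *If $K\ge K_0$ and $Z\subset\bar\Theta$ is null, then $P(\theta)\notin P(Z)$ for almost every $\theta$.*

*Proof.* The derivatives of $m_S$ in $\pi,\alpha_j,\gamma_j$ are at most one in absolute value. By (1), its derivative in a correlation $\rho$ lies between $0$ and $(1-\rho^2)^{-1/2}$. Integrating along segments of $\Theta$ shows that $P$ is Lipschitz in the coordinates $(\pi,\alpha,\gamma,\arcsin\rho)$, and continuity extends this to $\bar\Theta$.

The set $Z$ is also null in these coordinates. Hence $P(Z)$ has zero Hausdorff measure in dimension $\dim\Theta$. Near a regular point $P$ is bi-Lipschitz, so the preimage of $P(Z)$ is null there. Countably many such neighborhoods cover the regular points, and Lemma 1 completes the proof. □

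We state the next lemma for $J\ge2$ classes, with weights $\pi_q>0$ and threshold vectors $t_q\in\mathbb R^K$. For a pair $e$, the symbol $\rho_e$ denotes one correlation in the shared model and the vector $(\rho_e^q)_q$ in the class-specific model. We use four conditions.

- **(G1)** The weights $\pi_q$ are distinct.
- **(G2)** For each pair $\{j,k\}$, the $J$ numbers $t_{qj}^2+t_{qk}^2$ are distinct.
- **(G3)** For each $j$ and each nonempty set $Q$ of classes, $\sum_{q\in Q}\pi_q(2\Phi(t_{qj})-1)\ne0$.
- **(G4)** In the class-specific model, $\partial\phi_S(t_q;R_q)/\partial\rho_h^q\ne0$ for each class $q$, set $S$ of four raters, and pair $h\subset S$.

Each condition excludes the zeros of finitely many nonzero analytic functions. For (G4), note that at zero correlations the derivative is $\phi_S\prod_{j\in h}t_{qj}$. All four therefore hold on an open set of full measure.

**Lemma 3** (Rigidity). *Let $K\ge4$ in the shared model, or $K\ge5$ in the class-specific model. Fix $(\pi_q,t_q)_q$ and $(\tilde\pi_q,\tilde t_q)_q$. Let the correlations range over an open box on which (G1)–(G4) hold, and let $\tilde\rho_e=g_e(\rho_e)$ for smooth maps $g_e$. Suppose that, throughout the box, all the matrices are positive definite and*

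$$\sum_q\pi_q\Phi_S(t_q;R_q)=\sum_q\tilde\pi_q\Phi_S(\tilde t_q;\tilde R_q)\qquad(|S|\le4).\tag{4}$$

*Then the two parameters coincide after a permutation of the classes.*

*Proof.* We begin with the shared model. Put $F_S=\sum_q\pi_q\phi_S(t_q;R)>0$ and define $\tilde F_S$ likewise. For disjoint pairs $e$ and $f$, differentiating (4) gives

$$\begin{aligned}F_e&=g_e'\,\tilde F_e&&\text{[By (1), in }\rho_e]\\F_{e\cup f}&=g_e'\,g_f'\,\tilde F_{e\cup f}&&\text{[By (1), in }\rho_e\text{ and }\rho_f]\end{aligned}\tag{5}$$

**Each $g_e$ is affine.** The first line gives $g_e'>0$. Applying the second to two splits of $\{1,2,3,4\}$ gives

$$g_{12}'(\rho_{12})\,g_{34}'(\rho_{34})=g_{13}'(\rho_{13})\,g_{24}'(\rho_{24}).$$

Only the first factor involves $\rho_{12}$, so it is constant. The same holds for every pair. Thus $g_e(\rho)=\lambda\rho+\nu$, with $\lambda>0$ and $\nu$ depending on $e$.

**Each $g_e$ is the identity.** The bivariate normal density at $(x,y)$ is a constant times

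$$(1-\rho^2)^{-1/2}\exp\Big(-\frac{(x-y)^2}{4(1-\rho)}-\frac{(x+y)^2}{4(1+\rho)}\Big).\tag{6}$$

At each endpoint $\rho=\pm1$, a positive combination of such functions either diverges, or stays positive while vanishing faster than every power. It therefore has no analytic continuation through either endpoint.

By analyticity, $F_e(\rho)=\lambda\tilde F_e(\lambda\rho+\nu)$ on the whole intersection of the intervals $|\rho|<1$ and $|\lambda\rho+\nu|<1$. If these intervals differed, an endpoint of one would lie inside the other, giving such a continuation. Hence $\lambda=1$ and $\nu=0$.

**The weights and thresholds agree.** The functions $\exp(-p/(1-\rho)-s/(1+\rho))$ are linearly independent for distinct $(p,s)$. To see this, group a nontrivial combination by $p$. Each nontrivial group has a coefficient that is analytic at $\rho=1$ and not identically zero. The group with the least $p$ then dominates as $\rho\uparrow1$.

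By (6) and (G2), the identity $F_e=\tilde F_e$ thus matches the $J$ terms on each side. By (G1), the matching is the same for all $e$. After relabeling, $\tilde\pi_q=\pi_q$ and $\tilde t_{qj}^2+\tilde t_{qk}^2=t_{qj}^2+t_{qk}^2$ for all pairs. Using three raters, we obtain $\tilde t_{qj}=\pm t_{qj}$.

Let $Q$ be the set of classes in which the sign for rater $j$ changes. Then (4) with $S=\{j\}$ reads $\sum_{q\in Q}\pi_q(2\Phi(t_{qj})-1)=0$, so $Q$ is empty by (G3).

**The class-specific model.** Let $M_e$ be the Jacobian of $g_e$. Put $D_S=\operatorname{diag}_q(\pi_q\phi_S(t_q;R_q))$ and define $\tilde D_S$ likewise. For disjoint $e,f$ with union $S$, the mixed derivatives of (4) give

$$M_e^{\top}\tilde D_SM_f=D_S.$$

In particular, $M_e$ and $M_f$ are invertible. Differentiate again in $\rho_h^q$, where $h\subset S$ is a third pair. This leaves $M_e$ and $M_f$ fixed. By (G4), the right side becomes a matrix whose only nonzero entry is $(q,q)$. The diagonal matrix $\partial\tilde D_S/\partial\rho_h^q$ therefore has exactly one nonzero entry, say $(s,s)$. It follows that row $s$ of both $M_e$ and $M_f$ is a nonzero multiple of the $q$th unit vector.

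As $q$ varies, we see that $M_e$ and $M_f$ are scaled permutation matrices with the same permutation. Since $K\ge5$, any two intersecting pairs are disjoint from a common third pair. One permutation therefore serves all pairs, and it is constant on the box by continuity.

After relabeling, $\tilde\rho_e^q$ depends only on $\rho_e^q$. Then (5) holds for each class separately, with one term in each sum, and the three preceding steps apply. □

**Proposition 1** (Uniqueness). *If $K\ge K_0+1$, then for almost every $\theta$ the only points of $\Theta$ with law $P(\theta)$ are the relabelings of $\theta$.*

*Proof.* Call $\tilde\theta\in\Theta$ a *rival* of $\theta$ if it has the same law and is not a relabeling. Apply Lemma 2 to each set of $K_0$ raters, with $Z$ its set of nonregular parameters. After discarding a null set of $\theta$, every rival is regular on every set of $K_0$ raters, and hence regular. Also discard the $\theta$ that fail (G1)–(G4) with $t_q=\mu_q$. Suppose that the set $E$ of remaining parameters with a rival is not null.

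Cover the regular points by countably many open sets $V$, each with a linear map $L$ such that $L\circ P$ is an analytic diffeomorphism from $V$ onto an open set. The map

$$g=(L\circ P|_V)^{-1}\circ L\circ P$$

is analytic on an open domain. If $\theta$ has a rival in $V$, that rival is $g(\theta)$. For some $V$ and some ball in the domain of $g$, the points of $E$ with a rival in $V$ form a non-null subset of the ball. The analytic map $P\circ g-P$ vanishes on this subset, and hence on the ball. Fix $\theta_0$ in the subset.

Take a pair $e$ and a set $S$ of $K_0$ raters with $e\not\subset S$. The law of the votes in $S$ does not depend on $\rho_e$. Near $\theta_0$ the restriction $g(\theta)_S$ is regular, so differentiating $P\circ g=P$ gives

$$\partial g(\theta)_S/\partial\rho_e=0.$$

Since $K\ge K_0+1$, every coordinate of $g$ other than $\tilde\rho_e$ belongs to such a set $S$.

Now vary only the correlations, in a small box around those of $\theta_0$. The weights and means of $g(\theta)$ stay fixed, and $\tilde\rho_e$ depends only on $\rho_e$. By Lemma 3, $g(\theta_0)$ is a relabeling of $\theta_0$, a contradiction. □

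### A.3 When the panel is too small

**Proposition 2** (Sharpness). *If $K\le K_0$, every parameter in some nonempty open set has a rival.*

*Proof.* For $K<K_0$ we have $\dim\Theta>2^K-1$. On the open set where $DP$ has its maximal rank, the constant rank theorem gives fibers of positive dimension. For $K=K_0$ the two dimensions are equal: both are 15 in the shared model and 31 in the class-specific model.

**Five raters, class-specific model.** Take the regular point $\theta$ of Lemma 1 with $a=1$ and $b=-1$. Choose $\pi$ so close to one that

$$T=\frac{\pi AA-(1-\pi)BB}{2\pi-1}$$

is a positive $2\times2$ table. Every such table is a bivariate probit law, because its joint cell moves continuously between the Fréchet bounds as $\rho$ goes from $-1$ to $1$.

Next let $N=(AAA+BBB)/2$. An exchangeable law on three votes that is invariant under reversing all votes is determined by $\Pr(y_1=y_2)$. For $N$ this probability lies in $(1/2,1)$. So $N$ is the probit law with zero means and some common correlation in $(0,1)$. Now

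$$P(\theta)=(2\pi-1)\,AAA\otimes T+2(1-\pi)\,N\otimes BB.$$

The right side is the law of a parameter $\tilde\theta\notin\{\theta,\theta^*\}$. By the inverse function theorem, $P$ maps small neighborhoods of $\theta$ onto neighborhoods of $P(\tilde\theta)$. Every parameter close to $\tilde\theta$ therefore has a rival close to $\theta$.

**Four raters, shared model.** Take the point $\theta_0$ of Lemma 1, but now choose $\pi$ so that $\pi u^2=(1-\pi)v^2=:w$. We use the means as coordinates. By (3), $DP(\theta_0)$ has rank 12.

For $i=1,2,3$, let $e_i=\{1,i+1\}$, and let $\ell_i$ be the coefficient of $W_{e_i}$ minus that of $\bar W_{e_i}$. These three functionals vanish on the image of $DP(\theta_0)$. Define a direction $n_i$ by

$$\dot\rho_{e_i}=1,\quad\dot\rho_{e_i^c}=-1,\qquad(\dot a_j,\dot b_j)=\begin{cases}(-u,v)&j\in e_i,\\(u,-v)&j\notin e_i,\end{cases}$$

with all other entries zero. By (1) and (2), class 1 contributes $w(W_{e_i}-\bar W_{e_i})$ to $DP(\theta_0)n_i$, and class 0 contributes its negative. So the $n_i$ span the kernel. Put $n(\xi)=\sum_i\xi_in_i$ and

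$$Q_i(\xi)=\ell_i\big(D^2P(\theta_0)[n(\xi),n(\xi)]\big).$$

Each double transposition of the raters fixes one of the pairs $(n_i,\ell_i)$ and negates the other two. Permutations of raters $2,3,4$ permute the pairs. These symmetries force

$$Q(\xi)=\kappa\,(\xi_2\xi_3,\ \xi_1\xi_3,\ \xi_1\xi_2),$$

where $\kappa$ is four times the coefficient of $BBAA$ in $D^2P(\theta_0)[n_2,n_3]$.

To compute it, let $\partial_j$ differentiate letter $j$, and put $s=-u$ for class 1 and $s=v$ for class 0. By (1), the mixed derivative acts on each class law as

$$\big[\partial_1\partial_3-\partial_2\partial_4+s(\partial_1+\partial_3-\partial_2-\partial_4)\big]\big[\partial_1\partial_4-\partial_2\partial_3+s(\partial_1+\partial_4-\partial_2-\partial_3)\big].$$

Only terms containing $\partial_1\partial_2$ can turn $AAAA$ into $BBAA$, and only terms containing $\partial_3\partial_4$ can turn $BBBB$ into $BBAA$. These terms are, respectively,

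$$-\partial_1\partial_2\big[\partial_3^2+\partial_4^2+2s(\partial_3+\partial_4)+2s^2\big],\qquad\partial_3\partial_4\big[\partial_1^2+\partial_2^2+2s(\partial_1+\partial_2)+2s^2\big].$$

By (2), they give the coefficients $2u^2(au+u^2)$ and $2v^2(bv-v^2)$. Hence

$$\kappa=8w\,(au+u^2+bv-v^2).$$

Fix $b=-1$. As $a\to\infty$, we have $au+u^2\to0$, while $bv-v^2$ has a negative limit. Choose $a$ large, so that $\kappa\ne0$.

For $x$ in a complement of the kernel, define

$$\Psi_\epsilon(\xi,x)=\epsilon^{-2}\big[P(\theta_0+\epsilon n(\xi)+\epsilon^2x)-P(\theta_0)\big].$$

This extends analytically to $\epsilon=0$, where it equals $DP(\theta_0)x+\frac12D^2P(\theta_0)[n(\xi),n(\xi)]$. Thus $\Psi_0$ takes the same value at the two points $\xi=\pm(1,1,1)$, $x=0$. Its derivative is invertible at both, because $\det DQ=\pm2\kappa^3$ there.

For small $\epsilon>0$, the implicit function theorem now gives two distinct regular parameters near $\theta_0$ with the same law. Disjoint neighborhoods of them have images with a common open subset. All parameters near $\theta_0$ have $\alpha_j,\gamma_j>1/2$, so none is the swap of another. □

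### A.4 Limit panels

A *limit panel* is a shared model with infinitely many *core* raters $1,2,\dots$ and one extra rater $0$. The core raters have common means $(a,b)$ and common correlation $\rho\in[0,1]$. Rater 0 has means $(a_0,b_0)$ and correlation $r$ with each core rater, where $r^2\le\rho$. Means may be infinite, and $\pi\in[0,1]$.

We can write $G_k=\sqrt\rho\,U+\sqrt{1-\rho}\,\varepsilon_k$ for $k\ge1$. Here the $\varepsilon_k$ are independent standard normals, independent of the normal pair $(U,G_0)$, and $\operatorname{Cov}(\sqrt\rho\,U,G_0)=r$.

The panel is *proper* if $0<\pi<1$, all means are finite, $a\ne b$ and $\rho<1$. Its finite correlation matrices are then positive definite.

**Lemma 4** (Identification in the limit). *A limit panel with the same law as a proper one equals it up to the swap.*

*Proof.* Let $V$ be the limiting share of positive core votes. In the proper panel,

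$$V=\Phi\big(X/\sqrt{1-\rho}\big)\in(0,1),\qquad X=\mu_c+\sqrt\rho\,U,$$

where $\mu_1=a$ and $\mu_0=b$. The competitor therefore has $\tilde\rho<1$ and finite core means in each class of positive weight.

The moment generating function of $\Phi^{-1}(V)$ is

$$e^{\sigma^2t^2/2}\big(\pi e^{tx_1}+(1-\pi)e^{tx_0}\big),\qquad\sigma^2=\frac{\rho}{1-\rho},\quad x_c=\frac{\mu_c}{\sqrt{1-\rho}}.\tag{7}$$

Its growth determines $\sigma^2$, and independence of exponentials determines the rest. After a possible swap, the panels share $(\pi,a,b,\rho)$.

They therefore share the law of $(X,y_0)$. Exponential tilting gives

$$E[y_0e^{tX}]=e^{\rho t^2/2}\big[\pi e^{at}\Phi(a_0+rt)+(1-\pi)e^{bt}\Phi(b_0+rt)\big].$$

Put $f_1(t)=\Phi(a_0+rt)-\Phi(\tilde a_0+\tilde rt)$, and define $f_0$ in the same way from $b_0$ and $\tilde b_0$. Then

$$\pi e^{at}f_1(t)+(1-\pi)e^{bt}f_0(t)=0\qquad\text{for all }t.\tag{8}$$

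Suppose $\tilde r\ne r$ and one of $\tilde a_0,\tilde b_0$ is finite. The corresponding function has a zero. By (8) so does the other, so both means are finite. But then $f_1$ and $f_0$ both have the sign of $r-\tilde r$ for large $t$, contradicting (8). If both means are infinite, $\tilde r$ does not enter (8). In all cases we may thus replace $\tilde r$ by $r$ in (8).

If $r=0$, then $f_1$ and $f_0$ are constants, which vanish because $a\ne b$. If $r\ne0$, then (8) becomes

$$\pi\int_{\tilde a_0}^{a_0}\phi(x)e^{(a-rx)t}\,dx+(1-\pi)\int_{\tilde b_0}^{b_0}\phi(x)e^{(b-rx)t}\,dx=0.$$

Unless both intervals have length zero, uniqueness of Laplace transforms gives $\pi\phi(x)=(1-\pi)\phi(x-(a-b)/r)$ on an interval. This is impossible for $a\ne b$. Hence $\tilde a_0=a_0$ and $\tilde b_0=b_0$. These means are finite, so also $\tilde r=r$. □

**Lemma 5** (Rank in the limit). *Suppose a proper limit panel has $a-b\ne r(a_0-b_0)$. For some $m$, its restriction to raters $0,\dots,m$ is a regular point of the full shared model on those raters.*

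*Proof.* **An independence fact.** For $\sigma\ge0$, let $H_s(x)=E[\Phi(x+\sigma U)^s]$. If $x_1\ne x_0$, then the six sequences $(H_s^{(i)}(x_c))_{s\ge0}$, with $i\in\{0,1,2\}$ and $c\in\{0,1\}$, are linearly independent.

For $\sigma=0$, this follows from Hermite interpolation by polynomials in $\Phi(x)$. For $\sigma>0$, a linear relation gives a function

$$p_1(x)\,\phi\big((x-x_1)/\sigma\big)+p_0(x)\,\phi\big((x-x_0)/\sigma\big)$$

that integrates to zero against every polynomial in $\Phi(x)$. Here the $i$th derivative at $x_c$ contributes a polynomial of exact degree $i$ to $p_c$. The function vanishes by the Weierstrass approximation theorem. The ratio of the two densities is a nonconstant exponential, so $p_1=p_0=0$ and the relation is trivial.

**Symmetric directions.** Let $m_s$ be the moment of $s$ core raters. With the notation of (7), $m_s=\pi H_s(x_1)+(1-\pi)H_s(x_0)$. Its derivatives in $(\pi,x_1,x_0,\sigma^2)$, one-sided if $\sigma=0$, are

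$$H_s(x_1)-H_s(x_0),\quad\pi H_s'(x_1),\quad(1-\pi)H_s'(x_0),\quad\tfrac12\big[\pi H_s''(x_1)+(1-\pi)H_s''(x_0)\big].$$

These sequences are independent. So the gradients $\nabla m_s$ in $(\pi,a,b,\rho)$ span $\mathbb R^4$.

Let $m_s^0$ be the moment of rater 0 and $s$ core raters. Now set

$$\sigma^2=\frac{\rho-r^2}{1-\rho},\qquad x_1=\frac{a-ra_0}{\sqrt{1-\rho}},\qquad x_0=\frac{b-rb_0}{\sqrt{1-\rho}}.$$

By hypothesis, $x_1\ne x_0$. Conditioning on $G_0$ and using (1), the derivatives of $m_s^0$ in $(a_0,b_0,r)$ are

$$w_1H_s(x_1),\qquad w_0H_s(x_0),\qquad\frac{w_1H_s'(x_1)+w_0H_s'(x_0)}{\sqrt{1-\rho}},$$

where $w_1=\pi\phi(a_0)$ and $w_0=(1-\pi)\phi(b_0)$. So the gradients $\nabla m_s^0$ span $\mathbb R^3$. Choose $m\ge3$ such that both spanning statements hold using only $s<m$.

**All directions.** Take a vector in the kernel of $DP$ for raters $0,\dots,m$. For a set $S$ of $s$ core raters, symmetry gives

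$$0=\dot m_S=\nabla m_s\cdot\big(\dot\pi,\ \operatorname{avg}_{j\in S}\dot a_j,\ \operatorname{avg}_{j\in S}\dot b_j,\ \operatorname{avg}_{\{j,k\}\subset S}\dot\rho_{jk}\big),$$

where the last term is absent for $s=1$. Since $\partial m_2/\partial\rho>0$, the case $s=2$ shows that $\dot\rho_{jk}=(\eta_j+\eta_k)/2$ for some numbers $\eta_j$.

Put $\zeta_j=(\dot\pi,\dot a_j,\dot b_j,\eta_j)$. The $m$ numbers $\nabla m_s\cdot\zeta_j$ then average to zero on every set of size $s$. For $1\le s<m$, this forces each of them to vanish. By the choice of $m$, every $\zeta_j=0$.

The equations for the pairs $\{0,k\}$ now show that $\dot\rho_{0k}$ has a common value $\dot r$. Hence $\nabla m_s^0\cdot(\dot a_0,\dot b_0,\dot r)=0$ for $s<m$, and the remaining entries vanish. □

### A.5 Formal statement and proof of Theorem 1

**Theorem 1** (formal statement). *Let $K_0=4$ in the shared model and $K_0=5$ in the class-specific model.*

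*(i) If $K\ge K_0+1$, the regularly identified parameters form an open subset of $\Theta$ of full Lebesgue measure.*

*(ii) If $K\le K_0$, there is a nonempty open set of $\theta$ for which $P(\tilde\theta)=P(\theta)$ has a solution $\tilde\theta\in\Theta\setminus\{\theta,\theta^*\}$.*

*(iii) For each $\delta>0$ there is a finite $M(\delta)$ such that, for all $K$, every $\theta\in\Theta$ satisfying Assumption 2 with $\delta$ and $M(\delta)$ is regularly identified.*

*(iv) Suppose $\theta$ is regularly identified and satisfies Assumption 1. Then the Fisher information $\mathcal I(\theta)$ is nonsingular, and as $I\to\infty$ with $K$ fixed,*

$$\sqrt I\,(\hat\theta-\theta)\xrightarrow{d}\mathcal N\big(0,\mathcal I(\theta)^{-1}\big).$$

*For each vote pattern, the classification probability and rater residuals are asymptotically normal, and their Wald intervals have asymptotically correct coverage. The flag converges unless the limiting standard deviation equals the threshold.*

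*Proof.* **Parts (i) and (ii).** Full measure follows from Lemma 1, Proposition 1, and Lemma 2 with $Z=\bar\Theta\setminus\Theta$.

For openness, let $\theta_n\to\theta$ with $\theta$ regularly identified. Then $\theta_n$ is eventually regular. Suppose $P(\tilde\theta_n)=P(\theta_n)$ with $\tilde\theta_n\in\bar\Theta\setminus\{\theta_n,\theta_n^*\}$. By compactness, after swapping and passing to a subsequence, $\tilde\theta_n\to\theta$. This contradicts the injectivity of $P$ near $\theta$. Part (ii) is Proposition 2.

**Part (iii).** Suppose instead that for each $n$ some $\theta_n$ satisfies Assumption 2 with $M=n$ and is not regularly identified. Call the raters that the assumption supplies for $j$ its *witnesses*.

*Selection.* Take competitors $\tilde\theta_n\in\bar\Theta$, raters $j_n$, and sets $C_n$ of other raters with $|C_n|\to\infty$. Fix a finite grid. Color each rater in $C_n$ by the grid cells containing its accuracies and its correlation with $j_n$, under both parameters. Color each pair by the cells containing its two correlations.

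Ramsey's theorem [16] says that any coloring of the pairs of a large enough set, with a given number of colors, has a single-colored subset of any prescribed size. Apply the pigeonhole principle to the raters and Ramsey's theorem to the pairs, and refine the grid slowly. Along a subsequence, we obtain subsets of $C_n$ whose sizes tend to infinity, on which both parameters converge uniformly to limit panels with $j_n$ as rater 0.

The constraint $r^2\le\rho$ follows from the covariance matrix of $G_0$ and the core average. If the two parameters have equal laws, so do their limits. If $|d_k|\ge\delta$ on $C_n$, the limit of $\theta_n$ is proper. If $C_n$ consists of witnesses for $j_n$, that limit also satisfies the hypothesis of Lemma 5.

*Regularity.* Suppose $DP(\theta_n)$ has a nonzero kernel vector for infinitely many $n$. By the pair moments, this vector cannot be supported on the correlations alone. So it is nonzero in $(\pi,a_{j_n},b_{j_n})$ for some $j_n$. Apply the selection to $j_n$ and its witnesses, with $\tilde\theta_n=\theta_n$. By Lemma 5 and continuity, a subpanel containing $j_n$ is regular for large $n$. The kernel vector must vanish on that subpanel, a contradiction.

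*Approximate agreement.* For large $n$ there must therefore be $\tilde\theta_n\in\bar\Theta\setminus\{\theta_n,\theta_n^*\}$ with the same law as $\theta_n$. Apply the selection to any rater and its witnesses. By Lemma 4, after swapping $\tilde\theta_n$ if needed, both parameters have the same limit on the selected sets $C_n$. We claim that

$$\max_j\big(|\tilde\alpha_{n,j}-\alpha_{n,j}|+|\tilde\gamma_{n,j}-\gamma_{n,j}|\big)\to0.\tag{9}$$

Otherwise, along a subsequence, choose $j_n$ with discrepancy bounded away from zero. Apply the selection to $j_n$ and $C_n\setminus\{j_n\}$. By Lemma 4, the limits agree up to the swap. Their cores already agree and have $a\ne b$, so no swap occurs. This contradicts the choice of $j_n$.

*Exact agreement.* The prevalence, accuracies and pair moments determine the correlations. Since $\tilde\theta_n\ne\theta_n$, the two parameters thus differ in $(\pi,\alpha_{j_n},\gamma_{j_n})$ for some $j_n$. Apply the selection to $j_n$ and its witnesses. By Lemma 4 and (9), the two limits are equal.

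By Lemma 5, the restrictions of both parameters to $j_n$ and $m$ selected raters converge to one regular point. The map $P$ is injective near that point, so the restrictions coincide for large $n$. This is a contradiction.

**Part (iv).** Let $\hat P$ be the empirical law of the votes. Every cell of $P(\theta)$ is positive, so

$$\begin{aligned}\mathrm{KL}\big(\hat P\,\|\,P(\hat\theta)\big)&\le\mathrm{KL}\big(\hat P\,\|\,P(\theta)\big)&&\text{[Definition of }\hat\theta]\\&\to0\quad\text{a.s.}&&\text{[Law of large numbers]}\end{aligned}$$

By Pinsker's inequality, $P(\hat\theta)\to P(\theta)$. Every limit point of $\hat\theta$ is therefore $\theta$ or $\theta^*$, and Assumption 1 excludes $\theta^*$.

The information $DP^\top\operatorname{diag}(P)^{-1}DP$ is nonsingular because $DP$ is injective. A consistent maximum likelihood estimator has the stated normal limit at an interior point with nonsingular information, provided the model is differentiable in quadratic mean and its log-likelihood is locally Lipschitz with a square-integrable constant [18, Theorem 5.39]. Both conditions hold for finitely many smooth, positive cell probabilities.

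Each classification probability is smooth in $\theta$, with positive derivative in $\pi$. The remaining claims follow from the delta method and continuity. □

## B Ordinal data

The ordinal model of [4] has $J\ge3$ classes with weights $\pi_q>0$, and $J$ response categories. Rater $j$ has cut-points $0=\tau_{j,1}<\dots<\tau_{j,J-1}$ and reports the interval containing $\mu_{c,j}+G_j$. The parameter set is again open and convex, and $P$ is analytic.

**Theorem 2** (Ordinal identification). *Let $J\ge3$. Suppose $K\ge4$ in the shared model, or $K\ge5$ in the class-specific model. Then almost every parameter is regular, and is determined within the parameter set by the law of the votes, up to a permutation of the classes.*

*Proof.* We first prove Lemma 1 with $K_0=3$ in the shared model and $K_0=4$ in the class-specific model. Take identical raters, zero correlations and distinct class means $\mu_q$. Let $A(\mu)\in\mathbb R^J$ be the law of one vote at mean $\mu$, and put $A_q=A(\mu_q)$.

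**A basis.** For a nonconstant vector $z\in\mathbb R^J$, the derivative of $z\cdot A(\mu)$ is $\phi(\mu)$ times a nonzero combination of the $J-1$ exponentials $e^{\tau_l\mu}$. It therefore has at most $J-2$ zeros. A nonzero constant $z$ annihilates no $A(\mu)$.

By Rolle's theorem, no nonzero $z$ annihilates all the $A_q$, so they form a basis. Similarly, for $p\ne q$, no nonzero $z$ annihilates $A'(\mu_q)$ and all $A_s$ with $s\ne p$. Indeed, the derivative would vanish at $\mu_q$ and at $J-2$ further points. Hence $A'(\mu_q)$ has a nonzero coordinate on $A_p$.

**Rank.** Expand in words with letters $1,\dots,J$. Perturbations of the weights, means and cut-points involve only near-constant words. The word with $p\ne q$ in place $j$ and $q$ elsewhere records $\pi_q$ times the $A_p$-coordinate of the change in rater $j$'s class-$q$ law. Each such change has total mass zero, so these coordinates determine it. Applying $\Phi^{-1}$ to cumulative probabilities recovers the changes in means and cut-points, and the constant words then give the changes in weights. These derivatives are therefore independent.

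In the class-specific model with four raters, take a word with letter $q$ outside a pair $e$, and two distinct other letters on $e$. It occurs in the derivative in $\rho_e^q$ and in no other derivative.

In the shared model with three raters, take for each $e$ a word with letter 1 outside $e$, and letters 2 and 3 on $e$. Its coefficient in the derivative in $\rho_e$ is a nonzero multiple of $\pi_1$. Its coefficients in the other two correlation derivatives are multiples of $\pi_2$ or $\pi_3$. This $3\times3$ matrix is nonsingular when $\pi_1$ is close to one. Lemma 1 thus holds in both models.

**Uniqueness.** Lemma 2 holds for null subsets of the open parameter set, because $P$ is locally Lipschitz there. The proof of Proposition 1 now applies up to its last step, with the cut-points treated like the means. For each $l<J$,

$$\Pr(y_j\le l\text{ for all }j\in S)=\sum_q\pi_q\Phi_S(t_q^l;R_q),\qquad t_{qj}^l=\tau_{j,l}-\mu_{q,j}.$$

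Impose (G1)–(G4) for every $l$, which removes only a null set, and apply Lemma 3 for each $l$. By (G1), the permutation is the same each time. The weights, correlations and all the $t_{qj}^l$ therefore agree after one relabeling. Since $\tau_{j,1}=0$, so do the means and cut-points. □
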